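# HOW FAR A NULL MEMORY CELL CAN BE SUPER-ACTIVATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory cell is a quantum system exposed to the same noise an unknown number of times. A finite-dimensional cell is null if it has only one stationary state. Guan, Feng and Ying showed that no number of copies of such a cell can store a qubit perfectly and forever. We determine how much of this obstruction survives for approximate storage over a finite time. For $d$ divisible by 4, we construct a $d$-dimensional null cell that loses every bit within $10d$ steps, although two copies, hit by the noise equally often, keep a qubit for order $d^3$ steps. We then prove that the exponent of this gain is optimal. For $d\ge4$, $t\ge2$ and error $1/4$, the largest ratio between the lifetime of a qubit in $t$ copies of a null cell and the lifetime of a bit in one copy lies between $c\,d^2\log t$ and $C\,d^2\log d\,\log t$. The upper bound follows from a general theorem: every channel on $\mathbb C^d$ with a unique stationary state becomes nearly entanglement breaking within $O(d^2\log d)$ classical lifetimes, whatever its spectral gap or period. On a bosonic mode, the obstruction fails even for perfect storage.

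## 1. Introduction

A passive quantum memory has to protect its content without correction steps. This is possible when the noise leaves part of the system untouched, and the theory of *noiseless subsystems* [1] describes such parts. Hybrid memories [2] and *information-preserving structures* [3] extend the description to mixtures of classical and quantum data.

Guan, Feng and Ying [4] studied memories built from identical *cells*. A noise $\mathcal E$ acts on each cell independently and repeatedly. All cells suffer the same number of repetitions, but the reader is not told this number. They found that two cells can do what one cannot: a *null* cell, which stores nothing, may be super-activated to store a bit, and a purely classical cell may be super-activated to store a qubit. They also proved that these two steps cannot be taken at once. No tensor power of a null cell has a noiseless qubit [4, Corollary 1].

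That statement concerns perfect storage for infinite time. It does not say whether a cell that loses bits quickly must, when used collectively, lose qubits quickly. Later work leaves this question open too. Infinite-time capacities for a reader who knows the time have been computed and shown to be additive [5, 6]. The channels whose powers break entanglement in the limit, or after finitely many steps, have been studied in [7, 8, 9]. The finite-time bounds in [6, 8, 10], however, depend on a spectral gap or a contraction rate, and those for entanglement breaking also need a stationary state of full rank. The lifetime of a bit does not control these quantities. A cell that is almost periodic can lose every bit in two steps while its gap is arbitrarily small.

In this paper, we settle the question up to a logarithmic factor. Let $\Gamma(d,t)$ be the largest factor by which a qubit in $t$ copies of a null cell of dimension at most $d$ can outlive a bit in one copy, both at error $1/4$. We prove that
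$$c\,d^2\log t\ \le\ \Gamma(d,t)\ \le\ C\,d^2\log d\,\log t\qquad(d\ge4,\ t\ge2)$$
for absolute constants $c,C>0$. Thus the no-go theorem of [4] has a robust form, and every robust form must lose a factor $d^2$. The lower bound comes from an explicit random-unitary cell. For the upper bound, we show that the modes of any null cell that live much longer than $d^2$ classical lifetimes can all be read off from one classical clock. We end with a bosonic cell for which the two steps of super-activation do happen at once.

## 2. Lifetimes of quantum memory

Hilbert spaces are finite-dimensional except in Example 1. A *memory cell* is a completely positive and trace-preserving map $\mathcal E$ on $B(\mathcal H)$, and $\mathcal E^*$ denotes its adjoint. The cell is *null* if it has exactly one stationary state, that is, if its shape in the sense of [4] is $(1)$.

**Definition 1.** Let $\mathcal E$ be a memory cell.

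- $\mathcal E$ *keeps a bit for $N$ steps* if there are states $\sigma_0,\sigma_1$ and an operator $0\le Q\le I$ with $\operatorname{tr}[Q\,\mathcal E^n(\sigma_0-\sigma_1)]\ge1/2$ for all $0\le n\le N$. Equivalently, one fixed measurement recovers a uniformly random bit with probability at least $3/4$ at each of these times.
- $\mathcal E$ *keeps a qubit for $N$ steps* if there are an encoding channel $\mathcal V$ and a decoding channel $\mathcal D$ such that the qubit channel $\mathcal D\mathcal E^n\mathcal V$ has entanglement fidelity at least $3/4$ for all $0\le n\le N$.

The *classical lifetime* $N_c(\mathcal E)$ and the *quantum lifetime* $N_q(\mathcal E)$ are the least $N\ge1$ for which the respective property fails, or $\infty$ if there is none.

As in [4], the reader does not know $n$. Encoding the two basis states of a qubit shows that $N_q\le N_c$. Moreover, $N_c(\mathcal E)$ is finite exactly when $\mathcal E$ is null. Indeed, the time averages of a null cell converge to a constant channel, while any other cell has two orthogonal stationary states.

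**Definition 2.** The *gain* of $t$ cells in dimension $d$ is
$$\Gamma(d,t)=\sup\left\{\frac{N_q(\mathcal E^{\otimes t})}{N_c(\mathcal E)}\ :\ \mathcal E\text{ is null and }\dim\mathcal H\le d\right\}.$$

We compare a qubit with a bit because the two phenomena found in [4] already make the bit-to-bit and qubit-to-qubit ratios infinite.

For a bipartite state $\sigma$, let $\Delta(\sigma)$ be the least trace distance $\frac12\|\sigma-\sigma'\|_1$ to a separable state $\sigma'$. For a channel $\mathcal N$, put
$$\Delta(\mathcal N)=\sup_\sigma\Delta\big((\mathcal N\otimes\mathrm{id})(\sigma)\big),$$
where the reference system is arbitrary. Thus $\Delta(\mathcal N)=0$ means that $\mathcal N$ is entanglement breaking. We use the minimax theorem, Uhlmann's theorem and the Fuchs–van de Graaf inequalities in their standard forms [11].

## 3. Super-activation of a null memory cell

Let $d=4L$ and $\omega=e^{2\pi i/d}$. On $\mathbb C^d$, with basis indexed by $\mathbb Z_d$, put $X|k\rangle=|k+1\rangle$ and $Z|k\rangle=\omega^k|k\rangle$. The cell $\mathcal E_d$ applies the random unitary $X^aZ^b$, where $a$ and $b$ are independent and

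- $a=1$ with probability $1-1/d$, and $a=0$ otherwise;
- $b$ is uniform on the residues modulo $d$ that are congruent to $1$ modulo $4$.

The cell therefore carries two clocks, a position modulo $d$ and a momentum modulo $4$. The first one slips about once per revolution, which destroys any information stored in their relative reading. Between two cells, the regular motion of both clocks cancels, and the slips are only small displacements. Our code combines protection against small shifts, as in Gottesman–Kitaev–Preskill codes [12], with encoding in relative degrees of freedom [13].

**Theorem 1.** *Let $d$ be a positive multiple of $4$.*

1. *The cell $\mathcal E_d$ is null, and $N_c(\mathcal E_d)\le10d$.*
2. *Let $t\ge2$ and $s=\lfloor t/2\rfloor$. There are a qubit encoding and a decoding for $\mathcal E_d^{\otimes t}$, independent of $n$, whose entanglement fidelity is at least $1-\epsilon$ whenever $0<\epsilon<1$ and*
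$$0\le n\le\frac{d^3}{160}\ln(1+\epsilon s).$$

*Proof.* For $n\ge1$, the channel $\mathcal E_d^n$ applies $X^{a_n}Z^{b_n}$. Here $a_n$ is binomial with parameters $n$ and $1-1/d$. Independently, $b_n$ is uniform on the residues congruent to $n$ modulo $4$.

(1) Choose $n$ uniformly in $\{1,\dots,N\}$. Let $\eta$ be the $\ell^1$ distance between the law of $(a_n\bmod d,\ n\bmod4)$ and the uniform law on $\mathbb Z_d\times\mathbb Z_4$. The character indexed by $(j,k)\ne(0,0)$ has mean $\frac1N\sum_{n=1}^N\mu_{jk}^n$, where
$$\mu_{jk}=i^k\Big(\omega^j+\frac{1-\omega^j}{d}\Big).$$
This mean has modulus at most $2/(N|1-\mu_{jk}|)$.

Write $i^k\omega^j=\omega^r$ with $|r|\le d/2$. If $r\ne0$, then $|1-\mu_{jk}|\ge(4|r|-2)/d\ge2|r|/d$. In the three cases with $r=0$, we have $|1-\mu_{jk}|=|1-i^k|/d\ge\sqrt2/d$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\eta^2\le\frac{4d^2}{N^2}\Big(\frac{\pi^2}{3}+\frac32\Big)<\frac{20d^2}{N^2}.$$
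So $\eta<1/2$ for $N=10d$.

The law of $(a_n,b_n)$ is also within $\eta$ of the uniform law on $\mathbb Z_d^2$, and the uniform law gives the completely depolarizing channel. Hence the average of $\operatorname{tr}[Q\,\mathcal E_d^n(\sigma_0-\sigma_1)]$ over $n$ is at most $\eta$, for all $Q,\sigma_0,\sigma_1$. This proves $N_c(\mathcal E_d)\le10d$, and in particular the cell is null.

(2) We use $s$ pairs of cells. Put $\mathbf v=(L,-L,\dots,L,-L)\in\mathbb Z_d^{2s}$ and encode $|x\rangle\mapsto|x\mathbf v\rangle$ for $x\in\{0,1\}$. On each pair, the powers of $Z$ produce the phase $\omega^{xL(b_n-b_n')}$. This phase is $1$ because $b_n\equiv b_n'\pmod4$. So the noise sends $|x\mathbf v\rangle$ to $|\mathbf a+x\mathbf v\rangle$, where $\mathbf a$ lists the random shifts.

For $\mathbf k=(k_1,k_1',\dots,k_s,k_s')$, define
$$S(\mathbf k)=\sum_{j=1}^s\cos\frac{2\pi(k_j-k_j')}{d},$$
so that $S(\mathbf k+\mathbf v)=-S(\mathbf k)$. Let $y(\mathbf k)=0$ if $S(\mathbf k)>0$, and $y(\mathbf k)=1$ otherwise. The decoder applies the isometry $|\mathbf k\rangle\mapsto|y(\mathbf k)\rangle|\mathbf k-y(\mathbf k)\mathbf v\rangle$ and discards the second register. If $S(\mathbf a)>0$, the isometry maps $|\mathbf a+x\mathbf v\rangle$ to $|x\rangle|\mathbf a\rangle$, and the qubit is recovered exactly.

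The $s$ terms of $S(\mathbf a)$ are independent. Each has mean
$$m=\Big(1-\frac4d\Big(1-\frac1d\Big)\sin^2\frac\pi d\Big)^n\ge e^{-80n/d^3}$$
and variance at most $1-m^2$. By Chebyshev's inequality, $\Pr[S(\mathbf a)\le0]\le(m^{-2}-1)/s$. This is at most $\epsilon$ in the stated range. □

## 4. The limit of super-activation

We now show that no null cell does much better. The first step turns a finite classical lifetime into a mixing property of time averages.

**Lemma 1.** *Let $\mathcal E$ be null, and put $\tau=320N_c(\mathcal E)$ and $\mathcal A=\frac1\tau\sum_{n=1}^\tau\mathcal E^n$. Then $\|\mathcal A(Y)\|_1\le\frac1{16}\|Y\|_1$ for every traceless Hermitian $Y$.*

*Proof.* Put $N=N_c(\mathcal E)$. After scaling, $Y=\sigma_0-\sigma_1$ for two orthogonal states. For every $0\le Q\le I$, some $n\le N$ has $\operatorname{tr}[Q\,\mathcal E^n(Y)]<1/2$. By the minimax theorem, some convex combination of $\mathcal E^0,\dots,\mathcal E^N$ reduces the trace norm of $Y$ by at least half.

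Applying this five times gives a convex combination $\mathcal B$ of $\mathcal E^0,\dots,\mathcal E^{5N}$ with $\|\mathcal B(Y)\|_1\le\|Y\|_1/32$. Finally, $\|\mathcal A(Y)-\mathcal A\mathcal B(Y)\|_1\le(10N/\tau)\|Y\|_1=\|Y\|_1/32$. □

Lemma 1 says nothing directly about an individual power of $\mathcal E$, which can stay far from a constant channel forever. The next lemma is the core of the argument.

**Lemma 2.** *For every $\varepsilon>0$ there is $K_\varepsilon$ with the following property. Let $\mathcal E$ be a null cell of dimension at most $d$, where $d\ge2$, and let $\Psi$ be a purification of its stationary state. Then*
$$\Delta\big((\mathcal E^n\otimes\mathrm{id})(\Psi)\big)\le\varepsilon\qquad\text{for all }n\ge K_\varepsilon\,d^2\log d\;N_c(\mathcal E).$$

*Proof.* The proof is given in the Appendix. □

To handle many cells, we need the error to decay exponentially. We use the concurrence of [14]. The contraction inequality in the following proof is a dimension-free relative of the factorization law of Konrad et al. [15].

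**Lemma 3.** *If $\Delta(\mathcal N)\le1/36$, then $\Delta(\mathcal N^k)\le2^{-k}$ for all $k\ge1$.*

*Proof.* Let $\psi$ be a bipartite vector, not necessarily normalized, with squared Schmidt coefficients $p_1\ge p_2\ge\cdots$. Put
$$\kappa(\psi)=2\Big(\sum_{i<j}p_ip_j\Big)^{1/2}.$$
If $\psi$ is viewed as a matrix, this is twice the Hilbert–Schmidt norm of $\wedge^2\psi$. For a state $\sigma$, let $\kappa(\sigma)$ be the infimum of $\sum_i\kappa(\psi_i)$ over decompositions $\sigma=\sum_i|\psi_i\rangle\langle\psi_i|$. We first show that
$$\Delta(\sigma)\le\kappa(\sigma)\le3\sqrt{\Delta(\sigma)}.\tag{1}$$

A unit vector has $\kappa^2=2(1-\sum_ip_i^2)\ge2(1-p_1)$ and $\Delta^2\le1-p_1$. Convexity of $\Delta$ gives the first inequality.

For the second, write a closest separable state as $\sum_i|\phi_i\rangle\langle\phi_i|$ with product vectors $\phi_i$, padding the list with zeros. Uhlmann's theorem gives a decomposition of $\sigma$ with $\sum_i\|\psi_i-\phi_i\|^2\le2\Delta(\sigma)$. Every product vector $\phi$ satisfies $\|\psi-\phi\|^2\ge\sum_{j\ge2}p_j$, so $\kappa(\psi_i)\le2\|\psi_i\|\,\|\psi_i-\phi_i\|$. Summing and using Cauchy–Schwarz proves (1).

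By (1), every output of $\mathcal N\otimes\mathrm{id}$ has $\kappa\le1/2$. We claim that also
$$\kappa\big((\mathcal N\otimes\mathrm{id})(\sigma)\big)\le\tfrac12\kappa(\sigma).\tag{2}$$
By convexity it suffices to treat a unit vector $\psi$. If $p_1\le1/2$, then $\kappa(\psi)\ge1$ and (2) holds. If $p_1=1$, both sides vanish.

Otherwise, let $F$ act on the reference system as $\sqrt{2p_1}$ on the first Schmidt vector and as $\sqrt{2(1-p_1)}$ on its orthogonal complement. Then $\psi=(I\otimes F)\psi'$ for a unit vector $\psi'$. Applying $I\otimes F$ to any vector multiplies $\kappa$ by at most
$$\|\wedge^2F\|_\infty=2\sqrt{p_1(1-p_1)}\le\kappa(\psi).$$
It also turns every decomposition of the output for $\psi'$ into a decomposition of the output for $\psi$. This proves (2).

Thus $\kappa\le2^{-k}$ after $k$ uses of $\mathcal N$, and (1) finishes the proof. □

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every null cell $\mathcal E$ of dimension at most $d$, where $d\ge2$, and every integer $k\ge1$,*
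$$\Delta(\mathcal E^n)\le2^{-k}\qquad\text{whenever }n\ge C_0\,k\,d^2\log d\;N_c(\mathcal E).$$

*Proof.* Let $\rho$ be the stationary state, and take $\tau$ and $\mathcal A$ from Lemma 1. Let $n_1$ be the least integer allowed by Lemma 2 for $\varepsilon=1/50$. Write $\mathcal A^4=\sum_{j\le4\tau}\nu_j\mathcal E^j$. Given a state $\sigma$ of the cell $A$ and a reference $R$, put
$$\sigma'=\sum_j\nu_j\,(\mathcal E^j\otimes\mathrm{id})(\sigma)\otimes|j\rangle\langle j|_J.$$
By Lemma 1, the marginal of $\sigma'$ on $A$ is within trace distance $16^{-4}$ of $\rho$. By Uhlmann's theorem, $\sigma'$ is therefore within trace distance $\sqrt2/256$ of a state whose marginal is exactly $\rho$. Any such state arises from $\Psi$ by a channel on the purifying system.

Consequently, applying $\mathcal E^{n_1}$ to $\sigma'$ gives a state within $1/50+\sqrt2/256<1/36$ of one that is separable between $A$ and $RJ$. Now read $J$, apply $\mathcal E^{4\tau-j}$ to $A$, and discard $J$. This operation preserves separability and produces $(\mathcal E^{n_1+4\tau}\otimes\mathrm{id})(\sigma)$.

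So $\Delta(\mathcal E^{n_1+4\tau})\le1/36$. The theorem follows from Lemma 3, since $\Delta(\mathcal E^n)$ does not increase with $n$. □

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $d\ge4$ and $t\ge2$,*
$$c\,d^2\log t\le\Gamma(d,t)\le C\,d^2\log d\,\log t.$$

*Proof.* For the lower bound, apply Theorem 1 in dimension $4\lfloor d/4\rfloor$ with $\epsilon=1/4$.

For the upper bound, take the least $k$ with $2^k>4t$, and take $n$ as in Theorem 2. Encode half of a maximally entangled pair of qubits, and apply $\mathcal E^n$ to the cells one at a time. After the first application, the state is within $2^{-k}$ of a mixture of products between the first cell and everything else. Repeat the argument on the second factor of each product.

The final state is within $t2^{-k}<1/4$ of a fully separable state. A separable state of two qubits has overlap at most $1/2$ with a maximally entangled state. Hence every decoder has entanglement fidelity below $3/4$. □

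Three consequences deserve mention. First, the corollary gives the price of super-activation. A large gain $g$ with two cells requires dimension at least of order $\sqrt{g/\log g}$, and dimension of order $\sqrt g$ is enough.

Secondly, the proof of the upper bound never uses that the reader is ignorant of $n$. It holds for codes designed for one known storage time. It also holds for $t$ different null cells, with $N_c$ replaced by the largest of their classical lifetimes.

Thirdly, Theorem 2 does not assert convergence to equilibrium. Consider the cell that measures a qubit in the computational basis and then flips it with probability $1-\eta$, where $0<\eta<1/2$. It has $N_c\le2$, but it needs order $1/\eta$ steps to converge. A null cell can thus have modes that live arbitrarily long. The theorem says that, beyond $O(d^2\log d)$ classical lifetimes, such modes carry almost no entanglement.

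Our last example shows that in infinite dimension the gain can become a qualitative one.

**Example 1.** Let $W(x)$, $x\in\mathbb R^2$, be the displacement operators of one bosonic mode, normalized by $W(x)W(y)=e^{i(x_1y_2-x_2y_1)}W(y)W(x)$. Put $v=2\pi(\sqrt2,\sqrt3)$. Let $\mathcal E$ apply $W(x)$ with $x$ uniform on
$$\{v,\ v+(2\pi,0),\ v+(0,2\pi)\}.$$

(1) *No fixed code in one cell keeps a bit for all times.* Suppose that $Y$ is bounded and $\mathcal E^*(Y)=Y$. For each state $\sigma$, the bounded continuous function $h(x)=\operatorname{tr}[\sigma W(x)^\dagger YW(x)]$ equals the average of its three translates. By the Choquet–Deny theorem [16], such a function is invariant under each of the three translations. They generate a dense subgroup of $\mathbb R^2$, because $1,\sqrt2,\sqrt3$ are rationally independent. So $h$ is constant, $Y$ commutes with every $W(x)$, and $Y$ is a scalar.

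By the Hahn–Banach theorem, the range of $\mathrm{id}-\mathcal E$ is then dense among the traceless trace-class operators. Hence
$$\Big\|\frac1N\sum_{n=1}^N\mathcal E^n(\sigma_0-\sigma_1)\Big\|_1\longrightarrow0$$
for each fixed pair of states, although not uniformly in the pair.

In particular, $\mathcal E$ has no decoherence-free subsystem in the sense of [4], that is, no unitarily evolving subsystem, of dimension at least two. A nontrivial projection commuting with that unitary would keep a bit forever.

(2) *Two cells have noiseless subsystems of every finite dimension.* The unitaries
$$A=W(1,0)\otimes W(-1,0),\qquad B=W(0,1)\otimes W(0,-1)$$
commute with all nine Kraus operators of $\mathcal E^{\otimes2}$, and $AB=e^{2i}BA$. Fix $m$. Since $e^{2i}$ is not a root of unity, there is an arc $J$ whose rotations $e^{2ij}J$, $0\le j<m$, are disjoint and whose spectral projection $P=\mathbf 1_J(A)$ is nonzero. The operators $B^jPB^{-k}$, $0\le j,k<m$, are matrix units that commute with all the Kraus operators. They define a noiseless subsystem of dimension $m$.

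The conclusion of [4] asks whether decoherence-free subsystems can be super-activated. This example shows that they can in infinite dimension, even for a unital cell, in contrast with the finite-dimensional additivity results of [5, 6].

## 5. Conclusion

Collective use of a $d$-dimensional null cell can make a qubit outlive the bits of a single cell by a factor of order $d^2\log t$. No null cell exceeds this by more than a factor $O(\log d)$. The exponent of $d$ and the dependence on the number of cells are thereby determined. The exact no-go theorem of [4] is the limiting form of this bound, and it does not extend to a bosonic mode.

We have not decided whether the factor $\log d$ is necessary. It enters only in the last estimate of the Appendix, where up to $d^2$ decaying modes are bounded one by one. Removing it would determine $\Gamma(d,t)$ up to a constant.

## Appendix: Proof of Lemma 2

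For an irreducible channel, the eigenvalues of modulus one form a finite cyclic group, and their eigenvectors in the Heisenberg picture are multiples of unitaries [17]. We prove a quantitative version for eigenvalues close to the unit circle $\mathbb T$. All constants in $O(\cdot)$ are absolute.

The support of the stationary state $\rho$ is invariant. We restrict $\mathcal E$ to it and so assume that $\rho$ is invertible. We keep the integer $\tau$ of the original cell, for which the inequality of Lemma 1 remains valid.

Give $B(\mathcal H)$ the inner product $\langle\xi,\zeta\rangle=\operatorname{tr}(\xi^\dagger\zeta)$. The symbol $\|\cdot\|$ denotes the Hilbert–Schmidt norm of a matrix, or the induced norm of a map on matrices. For such a map, $\|\cdot\|_{\rm nuc}$ is the sum of its singular values. With the usual weighting by the stationary state, as in [8], put
$$\Omega=\rho^{1/2},\qquad\hat x=\rho^{1/4}x\rho^{1/4},\qquad T\hat x=\widehat{\mathcal E^*(x)}.$$
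The map $T$ is completely positive. Its adjoint arises in the same way from the unital completely positive map $x\mapsto\Omega^{-1}\mathcal E(\Omega x\Omega)\Omega^{-1}$. Hence $T\Omega=T^\dagger\Omega=\Omega$. Also $T^\dagger T$ is similar to a unital positive map, so $\|T\|\le1$. These facts hold for every channel that fixes $\rho$.

For $z\in\mathbb T$, define
$$D_z(\xi)=\max_{0\le n\le\tau}\big(\|\xi\|^2-\operatorname{Re}\bar z^n\langle\xi,T^n\xi\rangle\big)^{1/2}.$$
Since $T$ is a contraction, $D_z$ is a seminorm and $D_z(\xi)\le\sqrt2\|\xi\|$.

Let $P=\frac1\tau\sum_{n=1}^\tau T^n$ and $P_0=P-|\Omega\rangle\langle\Omega|$. By Lemma 1, $\|\mathcal A^*(x)-\operatorname{tr}(\rho x)I\|_\infty\le\|x\|_\infty/8$ for Hermitian $x$. Under the correspondence $x\leftrightarrow\hat x$, the map $P_0^\dagger P_0=P^\dagger P_0$ is this map followed by a unital positive map. Its top eigenvector can be taken Hermitian, so $\|P_0\|^2\le1/8$. Writing $\xi^\perp$ for the component of $\xi$ orthogonal to $\Omega$, we obtain
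$$\|\xi^\perp\|\le2\max_{n\le\tau}\|\xi-T^n\xi\|,\qquad\|\xi^\perp\|^2\le2D_1(\xi)^2.\tag{3}$$

Take the purification $\Psi$ with vector $\sum_i\Omega|i\rangle\otimes|i\rangle$, and put $\Psi_n=(\mathcal E^n\otimes\mathrm{id})(\Psi)$. Then
$$\operatorname{tr}[\Psi_n(x\otimes\bar y)]=\langle\hat y,T^n\hat x\rangle.\tag{4}$$
For a unitary $u$ and $z\in\mathbb T$, define the *length*
$$\ell(u,z)=\max_{0\le n\le\tau}\big\|(\bar z^n\,u\otimes\bar u-I)\Psi_n^{1/2}\big\|.$$
It measures how far $u$ is from being an eigenvector of $\mathcal E^*$ with eigenvalue $z$, and it does not depend on the phase of $u$. Since $(u,z)\mapsto\bar z^nu\otimes\bar u$ is a unitary representation,
$$\ell(uv,zw)\le\ell(u,z)+\ell(v,w),\qquad\ell(u^\dagger,\bar z)=\ell(u,z),\qquad\ell(I,z)\le\tau|z-1|.\tag{5}$$
By (4) and the identity $\|u\Omega-\Omega u\|^2=2-2\|\hat u\|^2$,
$$\ell(u,z)^2=\max_{n\le\tau}\big(2-2\operatorname{Re}\bar z^n\langle\hat u,T^n\hat u\rangle\big)=\|u\Omega-\Omega u\|^2+2D_z(\hat u)^2.\tag{6}$$
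Consequently, for $\ell=\ell(u,z)$ and $0\le n\le\tau$,
$$1-\tfrac12\ell^2\le\|\hat u\|^2\le1,\qquad\|T^n\hat u-z^n\hat u\|\le\ell,\qquad\|\hat u-u\Omega\|\le\|\Omega u-u\Omega\|\le\ell.\tag{7}$$
The comparison of $\hat u$ with $u\Omega$ holds entry by entry in an eigenbasis of $\rho$, because the geometric mean of two positive numbers lies between them.

We first show that long-lived modes are nearly unitary.

**Lemma 4.** *If $\|\xi\|=1$ and $D_z(\xi)\le\delta$, there is a unitary $u$ with $\|\xi-\hat u\|=O(\delta)$ and $\ell(u,z)=O(\delta)$.*

*Proof.* Write $\xi=u|\xi|=|\xi^\dagger|u$ with $u$ unitary. For $c\in\mathbb T$, the matrix
$$B_c=\begin{pmatrix}|\xi^\dagger|&c\xi\\\bar c\xi^\dagger&|\xi|\end{pmatrix}$$
is positive. Complete positivity gives $\langle B_{-z^n},(\mathrm{id}_2\otimes T^n)B_1\rangle\ge0$. So for $n\le\tau$,
$$\langle|\xi^\dagger|,T^n|\xi^\dagger|\rangle+\langle|\xi|,T^n|\xi|\rangle\ge2\operatorname{Re}\bar z^n\langle\xi,T^n\xi\rangle\ge2-2\delta^2.$$
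Each term on the left is at most $1$. Thus both $a=|\xi|$ and $a=|\xi^\dagger|$ satisfy $D_1(a)^2\le2\delta^2$. Since $\|a\|=1$ and $\langle\Omega,a\rangle\ge0$, Eq. (3) gives $\|a-\Omega\|^2\le2\|a^\perp\|^2\le8\delta^2$.

Hence $\xi$ is within $3\delta$ of both $u\Omega$ and $\Omega u$. Now (7) gives $\|\xi-\hat u\|\le9\delta$, so $D_z(\hat u)=O(\delta)$. Then (6) gives $\ell(u,z)=O(\delta)$. □

Next, nearby frequencies belong to the same mode.

**Lemma 5.** *Suppose $\tau|z-w|\le1/10$, and put $\ell=\ell(u,z)+\ell(v,w)$. Then $\tau|z-w|\le2\ell$. Moreover, for some $c\in\mathbb T$, both $\|(u-cv)\Omega\|$ and $\|\hat u-c\hat v\|$ are $O(\ell)$.*

*Proof.* By (7), the last bound follows from the one before it. Replacing $(u,z)$ by $(v^\dagger u,\bar wz)$, we may assume $v=I$ and $w=1$. We may also assume $\ell\le1/10$, since otherwise the claims are trivial.

By (3) and (7),
$$\|\hat u^\perp\|\le2\ell+2\tau|z-1|\le0.4,$$
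so $|\langle\Omega,\hat u\rangle|\ge0.9$. Pairing $T^\tau\hat u-z^\tau\hat u$ with $\Omega$ gives $0.9\,|1-z^\tau|\le\ell$. Also $|1+z+\dots+z^{\tau-1}|\ge0.9\,\tau$. Therefore $\tau|1-z|\le2\ell$.

It follows that $\|\hat u^\perp\|\le6\ell$, and so $|\operatorname{tr}(\rho u)|=|\langle\Omega,\hat u\rangle|\ge1-O(\ell^2)$. Finally, $\min_{c\in\mathbb T}\|(u-cI)\Omega\|^2=2-2|\operatorname{tr}(\rho u)|$. □

These two lemmas control the spectral decomposition, although $T$ need not be normal. The estimate for the remaining spectrum uses Blaschke factors, as in [18].

**Lemma 6.** *There is an absolute constant $0<c_1<1$ with the following property. Let $\Lambda$ be the set of eigenvalues $\lambda$ of $T$ with $|\lambda|^\tau\ge1-c_1$.*

1. *Each $\lambda\in\Lambda$ is algebraically simple, and its spectral projection satisfies $\|E_\lambda\|\le2$.*
2. *The phases $\lambda/|\lambda|$ of distinct elements of $\Lambda$ are more than $1/(10\tau)$ apart.*
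3. *For all $n\ge0$,* $\ \big\|T^n-\sum_{\lambda\in\Lambda}\lambda^nE_\lambda\big\|_{\rm nuc}=O\big(d^4\,3^{d^2}e^{-c_1n/(2\tau)}\big)$.

*Proof.* Let $\lambda,\mu\in\Lambda$ have phases $z,w$ with $\tau|z-w|\le1/10$. Take any unit vectors with $T\xi=\lambda\xi$ and $T^\dagger\zeta=\bar\mu\zeta$. Then $D_z(\xi)^2\le c_1$ and $D_w(\zeta)^2\le c_1$. By Lemmas 4 and 5, $\xi$ and $\zeta$ agree up to a phase and an error $O(\sqrt{c_1})$. Choose $c_1$ small enough that this forces $|\langle\zeta,\xi\rangle|\ge1/2$.

Left and right eigenvectors for different eigenvalues are orthogonal, so $\lambda=\mu$. This proves (2). If $\lambda$ were not algebraically simple, some eigenvector $\xi$ would be orthogonal to $\zeta$. Hence $E_\lambda=|\xi\rangle\langle\zeta|/\langle\zeta,\xi\rangle$, which proves (1).

Put $E=\sum_{\lambda\in\Lambda}E_\lambda$, and let $R$ be the restriction of $T^\tau$ to $\ker E$. It is a contraction on a space of dimension at most $d^2$, with spectral radius below $1-c_1$. Put $r=1-c_1/2$. For complex $x$ with $|x|=r$, the operator $B=(x-R)(1-\bar xR)^{-1}$ is a contraction, because
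$$(1-\bar xR)^\dagger(1-\bar xR)-(x-R)^\dagger(x-R)=(1-r^2)(1-R^\dagger R)\ge0.$$
Each eigenvalue $\mu$ of $R$ has $|x-\mu|\ge1-r$, so $|1-\bar x\mu|\le1-r^2+|x-\mu|\le3|x-\mu|$. The least singular value of $B$ is therefore at least $|\det B|\ge3^{-d^2}$. This gives $\|(x-R)^{-1}\|\le3^{d^2}/(1-r)$.

By Cauchy's formula, $\|R^k\|\le3^{d^2}r^k/(1-r)$. Statement (3) follows with $k=\lfloor n/\tau\rfloor$, since $1-E$ has rank at most $d^2$ and norm at most $1+2d^2$. □

The next lemma explains the exponent $2$: a unitary with at most $d$ eigenvalues cannot follow every rotation with accuracy much better than $1/d$. A classical antecedent is the description of the possible eigenvalues of stochastic matrices [19].

**Lemma 7.** *If $\ell=\ell(u,z)\le1/(500d)$, there is a root of unity $g$ of order at most $32d$ with $\tau|z-g|\le4\ell$.*

*Proof.* Let $\nu$ be the spectral measure of $u$ in the state $\rho$. For $w\in\mathbb T$, let $f(w)$ be the quadratic Wasserstein distance between $\nu$ and its rotation by $w$, taken with respect to the metric $|a-b|$. Then $f(ww')\le f(w)+f(w')$ and $f(w)\le|w-1|$.

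Measure $u\otimes I$ and $I\otimes\bar u$ on $\Psi_n$, and call the outcomes $a$ and $\bar b$. Both $a$ and $b$ have law $\nu$, and $\mathbb E|a-z^nb|^2\le\ell^2$ for $n\le\tau$. Thus $f(z^n)\le\ell$ for $0\le n\le\tau$.

On the other hand, $\nu$ has at most $d$ atoms. At least half of the circle is at distance at least $1/d$ from all of them. So the mean of $f^2$ over $\mathbb T$ is at least $1/(2d^2)$, and
$$\max f>\frac1{2d}.\tag{8}$$

By Dirichlet's approximation theorem, $z=ge^{i\beta/q}$ with $g^q=1$, $1\le q\le32d$ and $|\beta|\le2\pi/(32d)$. Dividing $q$ and $\beta$ by the same integer, we may assume that $g$ has order exactly $q$. Note that $|\beta|<1/(5d)$ and $q|\beta|\le2\pi$.

Suppose that $\tau|\beta|>1/10$. Write an arbitrary $w\in\mathbb T$ as $g^re^{i\phi}$, with $0\le r<q$ and $0\le\phi/\beta\le2\pi/(q|\beta|)$. Put $n=r+q\lfloor\phi/\beta\rfloor$. Then $|z^n-w|\le|\beta|$ and $n\le4\pi/|\beta|<126\tau$. Hence $f(w)\le126\ell+|\beta|<1/(2d)$, contrary to (8).

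So $\tau|z^q-1|\le\tau|\beta|\le1/10$. Lemma 5, applied to $(u^q,z^q)$ and $(I,1)$, gives $\tau|z^q-1|\le2q\ell$. Therefore
$$\tau|z-g|\le\frac{\tau|\beta|}{q}\le\frac{2\tau|z^q-1|}{q}\le4\ell.\qquad\square$$

We now show that a finite group of long-lived modes can be read by a single measurement. The correction of phases follows the cohomological method of [20, 21], and the Fourier construction is modelled on [22].

**Lemma 8.** *There is an absolute constant $c_2>0$ with the following property. Let $G$ be the group of $p$-th roots of unity. Suppose that each $g\in G$ has a unitary $u_g$ with $\ell(u_g,g)\le\delta\le c_2$. Then:*

1. *There is an entanglement-breaking channel $\mathcal M$ fixing $\rho$ such that the map $M\hat x=\widehat{\mathcal M^*(x)}$ satisfies $0\le M\le1$ and $\|(1-M)\hat u_g\|=O(\delta)$ for all $g\in G$.*
2. *$p\le504d$.*

*Proof.* (1) For unitaries $x,y$, write $x\approx y$ if $\|(x-y)\Omega\|=O(\delta)$. This relation survives left multiplication by any unitary. By (7), it also survives right multiplication by one of the $u_g$.

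Lemma 5 gives phases $c(g,h)$ with $u_gu_h\approx c(g,h)u_{gh}$. Expanding $u_gu_hu_k$ in two ways yields
$$\frac{c(h,k)\,c(g,hk)}{c(gh,k)\,c(g,h)}=e^{i\theta(g,h,k)}$$
with real $\theta=O(\delta)$. By this formula, the expression
$$\theta(h,k,l)-\theta(gh,k,l)+\theta(g,hk,l)-\theta(g,h,kl)+\theta(g,h,k)$$
lies in $2\pi\mathbb Z$. It therefore vanishes when $c_2$ is small. Put $\beta(g,h)=-\frac1p\sum_l\theta(g,h,l)=O(\delta)$. Averaging over $l$ gives
$$\theta(g,h,k)=\beta(h,k)-\beta(gh,k)+\beta(g,hk)-\beta(g,h).$$
Thus $ce^{-i\beta}$ is an exact $2$-cocycle. Every $\mathbb T$-valued $2$-cocycle on a finite cyclic group has the form $b(g)b(h)/b(gh)$ for some $b:G\to\mathbb T$. After replacing $u_g$ by $u_g/b(g)$, we have $u_gu_h\approx u_{gh}$ for all $g,h$.

For $k\in\mathbb Z_p$, put $V_k=\frac1p\sum_gg^{-k}u_g$ and $F_k=V_k^\dagger V_k$. Then
$$Y_g:=\sum_kg^kF_k=\frac1p\sum_hu_h^\dagger u_{hg}.$$
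In particular $\sum_kF_k=I$, so the $F_k$ form a measurement.

Each $v=u_h^\dagger u_{hg}$ satisfies $v\approx u_g$ and $\ell(v,g)\le2\delta$. By (7), $\|\hat v-\hat u_g\|=O(\delta)$, and both vectors have squared norm $1-O(\delta^2)$. So $\operatorname{Re}\langle\hat v,\hat u_g\rangle\ge1-O(\delta^2)$. Averaging over $h$ and using (6),
$$\operatorname{Re}\langle\hat Y_g,\hat u_g\rangle\ge1-O(\delta^2),\qquad D_g(\hat Y_g)\le2\delta.\tag{9}$$

Put $\pi_k=\operatorname{tr}(\rho F_k)$. Omitting terms with $F_k=0$, define
$$\mathcal M(\sigma)=\sum_k\operatorname{tr}(F_k\sigma)\,\frac{\Omega F_k\Omega}{\pi_k},\qquad\text{so that}\qquad M=\sum_k\frac{|\hat F_k\rangle\langle\hat F_k|}{\pi_k}.$$
This channel is entanglement breaking and fixes $\rho$, so $0\le M\le1$. By Cauchy–Schwarz and (9),
$$\langle\hat u_g,M\hat u_g\rangle\ge|\langle\hat Y_g,\hat u_g\rangle|^2\ge1-O(\delta^2).$$
Since $(1-M)^2\le1-M$, statement (1) follows.

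(2) By (4), the numbers $\langle\hat F_k,T^n\hat F_{k'}\rangle$ form a probability distribution on pairs $(k,k')$, and both marginals equal $\pi$. For $0\le n\le\tau$, Eq. (9) gives
$$\Pr[k'=k+n]=\frac1p\sum_g\bar g^n\langle\hat Y_g,T^n\hat Y_g\rangle\ge1-O(\delta^2).\tag{10}$$
Let $S=\{k:\|F_k\|_\infty\ge1/2\}$. Since $\sum_k\operatorname{tr}F_k\le d$, we have $|S|\le2d$.

The bound $\|\hat F_k\|^2\le\|F_k\|_\infty\pi_k$ and the case $n=0$ of (10) show that $\pi(S)\ge1-O(\delta^2)$. For small $c_2$, Eq. (10) then gives $\pi(S+n)\ge1/2$ for all $0\le n\le\tau$. The sum of $\pi(S+n)$ over $0\le n<\min(p,\tau)$ is at most $|S|$. Hence $\min(p,\tau)\le4d$.

Finally, if $p>126\tau$, some $g\in G$ has $1/20\le\tau|g-1|\le1/10$. For $c_2<1/40$ this contradicts Lemma 5. Therefore $p\le126\min(p,\tau)\le504d$. □

*Proof of Lemma 2.* It suffices to obtain the bound $O(\varepsilon)$ for all $\varepsilon$ below an absolute constant. Call an eigenvalue $\lambda$ of $T$ *slow* if
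$$1-|\lambda|^\tau\le(\varepsilon/d)^2.$$
Let $\lambda_1,\dots,\lambda_m$ be the slow eigenvalues, with phases $z_j$ and unit eigenvectors $\xi_j$. They belong to $\Lambda$, and $m\ge1$ because $1$ is slow.

By Lemmas 4 and 7 and Eq. (5), there are unitaries $v_j$ and roots of unity $g_j$ of order at most $32d$ such that
$$\|\xi_j-\hat v_j\|\le\ell_0,\qquad\ell(v_j,g_j)\le\ell_0,\qquad\tau|z_j-g_j|\le\ell_0,$$
where $\ell_0=O(\varepsilon/d)$. The $g_j$ are distinct by Lemma 6(2).

Let $G_j$ be the group generated by $g_1,\dots,g_j$, with $G_0=\{1\}$. We show by induction that $|G_j|\le504d$. Every element of $G_j$ is a product of fewer than $|G_j|$ generators. So every element of $G_{j+1}$ is a product of at most $536d$ generators. By (5), the corresponding product of the $v_i$ has length at most $536d\,\ell_0=O(\varepsilon)\le c_2$. Lemma 8(2) now gives $|G_{j+1}|\le504d$.

Put $G=G_m$. The length bound just used is too weak to be summed over $m$ modes, but it improves when $m$ is large. In the Cayley graph of $G$ with generators $g_j^{\pm1}$, every closed neighbourhood has at least $m$ vertices. The closed neighbourhoods of every third vertex on a shortest path are disjoint. Hence the diameter is at most $3|G|/m\le1512d/m$.

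By (5), every $g\in G$ therefore has a unitary $u_g$ with
$$\ell(u_g,g)\le\delta:=\frac{1512d\,\ell_0}{m}=O(\varepsilon/m).$$
Since $m\le504d$, we have $\ell_0\le\delta$, so we may take $u_{g_j}=v_j$. Lemma 8(1) supplies a single entanglement-breaking channel $\mathcal M$ with
$$\|(1-M)\xi_j\|=O(\varepsilon/m)\qquad(1\le j\le m).$$

Now expand $T^n$ by Lemma 6. The slow eigenvalues contribute at most $\sum_j2\|(1-M)\xi_j\|=O(\varepsilon)$ to $\|(1-M)T^n\|_{\rm nuc}$. Each of the at most $d^2$ other elements of $\Lambda$ contributes at most $2|\lambda|^n$. Thus
$$\|(1-M)T^n\|_{\rm nuc}\le O(\varepsilon)+2d^2\exp\Big(-\frac{\varepsilon^2n}{d^2\tau}\Big)+O\big(d^4\,3^{d^2}e^{-c_1n/(2\tau)}\big).$$
Since $\tau=320N_c(\mathcal E)$, the right side is $O(\varepsilon)$ for all $n\ge K_\varepsilon d^2\log d\;N_c(\mathcal E)$, with $K_\varepsilon$ depending only on $\varepsilon$.

It remains to convert this into a trace distance. The state $\Psi'=(\mathcal E^n\mathcal M\otimes\mathrm{id})(\Psi)$ is separable, and as in (4),
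$$\operatorname{tr}[(\Psi_n-\Psi')(x\otimes\bar y)]=\langle\hat y,(1-M)T^n\hat x\rangle.$$
Under this correspondence, a rank-one map $|\xi\rangle\langle\zeta|$ gives the operator $\hat\zeta^\dagger\otimes\hat\xi^{\mathsf T}$. By Hölder's inequality, $\|\hat\xi\|_1\le\|\rho^{1/4}\|_4^2\,\|\xi\|=\|\xi\|$, so that operator has trace norm at most $\|\xi\|\,\|\zeta\|$. A singular value decomposition of $(1-M)T^n$ now gives
$$\|\Psi_n-\Psi'\|_1\le\|(1-M)T^n\|_{\rm nuc}=O(\varepsilon).\qquad\square$$
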